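\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amsthm,amssymb}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{notation}{Notation}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Av}{\mathbb{A}_n}
\newcommand{\id}{\mathrm{id}}
\newcommand{\pol}{\mathrm{pol}}
\newcommand{\vt}{\vartheta}
\title{Efficient least squares type estimators for stochastic differential equations driven by fractional Brownian motions at any sampling rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\section{Introduction}

Let $X$ solve the stochastic differential equation
\begin{equation}\label{SDE}
X_t=x_0+\int_0^tb(X_s,\theta_0)ds+\sigma_0B_t,\qquad t\ge0.
\end{equation}
Here $x_0\in\R$, $\sigma_0>0$, the noise $B$ is a fractional Brownian motion of Hurst index $H_0\in(1/2,1)$, and $\theta_0$ lies in a bounded open convex set $\Theta\subset\R^d$. The problem is to estimate $\theta_0$ from the values of $X$ at the times $t_k=kh_n$, $0\le k\le n$.

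For Brownian noise this problem is well understood. Kessler \cite{Kessler} constructed efficient estimators when $nh_n^p\to0$ for some $p$, and Gobet \cite{Gobet} proved local asymptotic normality (LAN) whenever $h_n\to0$ and $nh_n\to\infty$.

For fractional noise and a continuous record, drift estimators were studied by Kleptsyna and Le Breton \cite{KLB}, Tudor and Viens \cite{Tudor} and Chiba \cite{Chiba}, among others. Liu {\it et al.} \cite{Liu} proved LAN with rate $\sqrt T$ for a record of \eqref{SDE} on $[0,T]$.

With discrete data, likelihood methods are available for linear drifts, because the sample is then Gaussian (Takabatake {\it et al.} \cite{TYZ}, Cai {\it et al.} \cite{Cai}). For nonlinear drifts, Neuenkirch and Tindel \cite{NT} introduced a consistent least squares estimator (LSE), which Amorino {\it et al.} \cite{APS} adapted to particle systems. Panloup {\it et al.} \cite{PTV} and Haress and Richard \cite{HR} obtained consistency and rate bounds for estimators based on the invariant law. Shimizu and Nakajima \cite{SN} found the limit law of the LSE for known $(\sigma_0,H_0)$ and $h_n=\kappa n^{-\alpha}$ with $\frac12<\alpha<\min\{\frac1{4(1-H_0)},1\}$. Its rate is slower than $\sqrt{nh_n}$, and the limit is not Gaussian if $H_0>3/4$. They left open the construction of an efficient estimator.

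We construct one, and we remove the restriction on the step. For smooth drifts, our estimator is asymptotically normal with rate $\sqrt{nh_n}$ \emph{whenever $h_n\to0$ and $nh_n\to\infty$}. This holds for every $H_0\in(1/2,1)$ and every $d$, with $\sigma_0$ and $H_0$ unknown. We also prove LAN for the discrete sample, which shows that the limit covariance is optimal. In general the estimator involves finitely many correction terms defined by expectations under the model. If $h_n=\kappa n^{-\alpha}$, for any $\alpha\in(0,1)$, these can be omitted and the estimating equations are explicit. For $\alpha>1/2$ the regularity assumed in \cite{SN} suffices.

The main difficulty is that the discretization error has long memory, so both its mean and its fluctuations must be controlled at the scale $(nh_n)^{-1/2}$. We use two tools. The first is a kernel that turns the residuals into a martingale and also vanishes to infinite order at the origin, where the correlation functions of $X$ are singular. The second is a correction that removes the long memory components of the error.

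Several ingredients are borrowed. Testing residuals against smooth functions and pairing them with instruments is the weak-form method; see Ruzayqat {\it et al.} \cite{RBD} for Brownian noise. The kernel combines Calder\'on's reproducing formula with a variant of Stieltjes' log-normal function with vanishing moments. The equations for $(\sigma_0,H_0)$ are a variant of the quadratic variations of Istas and Lang \cite{IL}. Lemma \ref{cov} is a Hermite rank bound in the spirit of Arcones \cite{Arcones} and Ho and Hsing \cite{HH}, and the correction resembles the projected scores of Waterman and Lindsay \cite{WL}.

\section{Main results}

Throughout, $h=h_n\to0$ and $T=nh_n\to\infty$. Put
\[
m=\min\{h^{-1},T\},\qquad L=\log m,\qquad \eta=e^{-\sqrt L}.
\]
The parameter $\vt=(\theta,\sigma,H)$ ranges over $\mathcal V=\bar\Theta\times[\sigma_-,\sigma_+]\times[H_-,H_+]$, where $\sigma_->0$ and $1/2<H_-<H_+<1$. The true value $\vt_0$ is an interior point. We write $b_\theta=b(\cdot,\theta)$, $\dot b_\theta=\nabla_\theta b(\cdot,\theta)$, $\id(x)=x$ and $\beta=H-1/2$.

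For functions $\varphi$ and $f$, set
\begin{equation}\label{res}
[\varphi,f]_t=h\sum_{k=0}^n\varphi(t_k-t)f(X_{t_k}),\qquad
R^\theta_t(\varphi)=-[\varphi',\id]_t-[\varphi,b_\theta]_t .
\end{equation}
Thus $R^\theta_t(\varphi)$ is a discrete form of $\int\varphi(u-t)\{dX_u-b_\theta(X_u)du\}$. For a process $Z$, let $\Av Z$ be the average of $Z_{t_j}$ over $j\in J=\{j:\sqrt T\le t_j\le T-\sqrt T\}$.

We use two kinds of test functions. Let $\psi_H(s)=0$ for $s\le0$, and for $s>0$ let
\[
\psi_H(s)=\frac{e^{-(\log s)^2}\{\cos(\pi\beta)-e^{4\pi^2}\cos(4\pi\log s+\pi\beta)\}}
{2\sqrt\pi\,\Gamma(-\beta)\,e^{(1+\beta)^2/4}\sin(\pi\beta)\sin(2\pi\beta)} .
\]
Define
\[
k_H(t)=-\frac1{\Gamma(1-\beta)}\int_0^\infty y^{-\beta}\psi_H'(t+y)dy,\qquad
K_H(t)=\int_{1/L}^Lk_H(t/r)\,r^{-2-2\beta}dr .
\]
Next, fix $\chi\in C_c^\infty((0,1))$ with $\chi\ge0$ and $\int\chi=1$. For $i=1,2$, put $\varphi_i^\pm(t)=\chi'(\pm t/(i\eta))$ and
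\[
v_i(\sigma,H)=\sigma^2(i\eta)^{2H}H(2H-1)(2-2H)(3-2H)\iint\chi(x)\chi(y)(x+y)^{2H-4}dxdy .
\]
The estimating function, with values in $\R^{d+2}$, is
\begin{align*}
\Phi_t(\vt)&=\Bigl(\dot b_\theta(X_t)R_t^\theta(K_H),\ \bigl(R^\theta_t(\varphi_i^-)R^\theta_t(\varphi_i^+)-v_i(\sigma,H)\bigr)_{i=1,2}\Bigr),\\
\Psi_n(\vt)&=\Av\bigl\{\Phi(\vt)-P_\vt(R^\theta(\chi))\bigr\},
\end{align*}
where $P_\vt$ is a polynomial with nonrandom coefficients in $\R^{d+2}$. There are two choices for it.

The \emph{explicit version} is $P_\vt=0$. For the \emph{corrected version}, fix an integer $D$ with $(D+1)(2-2H_+)>1$. Let $E_{\vt,c}$ denote expectation when $X$ is the stationary solution of $dX=(b_\theta(X)+\sigma c)dt+\sigma dB^H$, with $B^H$ of Hurst index $H$, and the sums in \eqref{res} run over $k\in\mathbb Z$. Then $P_\vt$ is the polynomial of degree at most $D$ such that
\begin{equation}\label{corr}
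\partial_c^jE_{\vt,c}\bigl[\Phi_0(\vt)-P_\vt(R_0^\theta(\chi))\bigr]\Big|_{c=0}=0,\qquad j=0,\dots,D.
\end{equation}
This linear system has a unique solution for large $n$ (Lemma \ref{coef}).

In both versions we choose among the roots of $\Psi_n$ by a least squares type contrast:
\begin{align}
Q_n(\vt)&=\Av\bigl\{b_\theta(X)\bigl([K_H,b_\theta]+2[K_H',\id]\bigr)\bigr\}+\bigl(\Av b_\theta(X)\bigr)^2,\notag\\
\hat\vt_n&=(\hat\theta_n,\hat\sigma_n,\hat H_n)\in\arg\min\{Q_n(\vt):\vt\in\mathcal V,\ \Psi_n(\vt)=0\}.\label{est}
\end{align}
We take a measurable minimizer, and a fixed element of $\mathcal V$ if there is no root.

\begin{notation}
We write $\|\cdot\|_q$ for the $L^q(\Omega)$ norm, and $\lesssim$ for an inequality up to a constant independent of $n$. The class $C^p_\pol$ consists of the $C^p$ functions whose derivatives of orders $0,\dots,p$ grow at most polynomially in $x$, uniformly in any parameter. The letter $\Lambda$ stands for a nonrandom factor that is $O(m^\varepsilon)$ for every $\varepsilon>0$, and $\gamma$ for a small positive constant. Both may change from line to line. A bound containing $M$ or $q$ holds for every $M\ge1$ or $q\ge2$, with factors depending on these numbers.
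\end{notation}

\begin{assumption}\label{A1}
The functions $b,\partial_xb,\nabla_\theta b,\partial_x\nabla_\theta b,\nabla_\theta^2b$ are continuous on $\R\times\bar\Theta$ and grow at most polynomially in $x$, uniformly in $\theta$. Moreover $\partial_xb\le-c_0$ for some $c_0>0$.
\end{assumption}
Under this assumption the equation has a stationary solution $\bar X$ (Proposition \ref{sol}), and stationarity gives $Eb_{\theta_0}(\bar X_0)=0$.
\begin{assumption}\label{A2}
If $\theta\in\bar\Theta$ and $b_\theta(\bar X_0)=b_{\theta_0}(\bar X_0)$ a.s., then $\theta=\theta_0$. If $u\in\R^d$ and $u^\top\dot b_{\theta_0}(\bar X_0)$ is a.s.\ constant, then $u=0$.
\end{assumption}
\begin{assumption}\label{A3}
One of the following holds.
\begin{itemize}
\item[(a)] The step is arbitrary subject to $h_n\to0$ and $nh_n\to\infty$, the drift belongs to $C^\infty_\pol(\R\times\bar\Theta)$, and the corrected version is used.
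\item[(b)] For some integer $p\ge1$ we have $b_{\theta_0},\dot b_{\theta_0}\in C^p_\pol(\R)$ and $h_n=\kappa n^{-\alpha}$ with $\kappa>0$ and $\frac1{p+1}<\alpha<1$, and the explicit version is used.
\end{itemize}
\end{assumption}

For comparison, the main theorem of \cite{SN} gives the LSE the rate
\[
\sqrt n\,h^{2-2H_0}\quad(H_0<\tfrac34),\qquad \sqrt{T/\log n}\quad(H_0=\tfrac34),\qquad T^{2-2H_0}\quad(H_0>\tfrac34),
\]
which is $o(\sqrt T)$ in each case. Its hypotheses, read on $\bar\Theta$, imply Assumptions \ref{A1}, \ref{A2} and \ref{A3}(b) with $p=1$. Only Assumption \ref{A2} needs comment. In \cite{SN}, $Eb_\theta(\bar X_0)^2=Eb_{\theta_0}(\bar X_0)^2$ must force $\theta=\theta_0$, which gives its first part. Also $(E[\dot b_{\theta_0}b_{\theta_0}(\bar X_0)])^{\otimes2}$ must be positive definite, which gives its second part and is possible only for $d=1$.

Define
\[
I=\frac{|\cot\pi H_0|}{2\pi H_0\sigma_0^2}\int_0^\infty E\Bigl[\bigl(\dot b_{\theta_0}(\bar X_t)-\dot b_{\theta_0}(\bar X_0)\bigr)^{\otimes2}\Bigr]\frac{dt}{t^{2H_0}} .
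\]

\begin{theo}\label{main}
Under Assumptions \ref{A1}--\ref{A3}, the matrix $I$ is finite and positive definite, and
\[
\sqrt{nh_n}\,(\hat\theta_n-\theta_0)\xrightarrow{d}N(0,I^{-1}),\qquad
\sqrt{nh_n}\,(\hat\sigma_n-\sigma_0,\hat H_n-H_0)\xrightarrow{P}0 .
\]
\end{theo}

Let $P^n_\theta$ be the law of $(X_{t_k})_{0\le k\le n}$ under the parameter $(\theta,\sigma_0,H_0)$. The next theorem shows that $I^{-1}$ cannot be improved, even if $\sigma_0$ and $H_0$ are known.

\begin{theo}\label{LAN}
Under the same assumptions, if $u_n\to u$ in $\R^d$, then
\[
\log\frac{dP^n_{\theta_0+u_n/\sqrt T}}{dP^n_{\theta_0}}=u^\top I\sqrt T(\hat\theta_n-\theta_0)-\frac12u^\top Iu+o_P(1).
\]
Consequently, for all estimators $\tilde\theta_n$ and every bounded continuous symmetric quasi-convex loss $w\ge0$,
\[
\lim_{A\to\infty}\liminf_{n\to\infty}\sup_{|\theta-\theta_0|\le A/\sqrt T}E_\theta\, w\bigl(\sqrt T(\tilde\theta_n-\theta)\bigr)\ge\int w\,dN(0,I^{-1}),
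\]
and equality holds for $\tilde\theta_n=\hat\theta_n$.
\end{theo}

By \eqref{info} below, $I$ is the information found in \cite{Liu} for a continuous record. So sampling loses no information to first order, however slowly $h_n$ tends to zero.

For example, the theorems apply to $b_\theta(x)=-\theta_1x-\theta_2x^3$ with $\bar\Theta\subset(0,\infty)^2$ and $h_n=1/\log n$. Assumption \ref{A2} holds because a polynomial that is constant along a nonconstant continuous path is constant. The results are asymptotic: the kernel and the scales $L,\eta$ have not been tuned for finite samples, and no optimality is claimed for $(\hat\sigma_n,\hat H_n)$.

\section{Ergodic theorems}

In this section we write $\sigma,H$ for $\sigma_0,H_0$. Let $W$ be a two-sided Brownian motion, and let $\mathcal F_t$ be generated by its increments up to time $t$. We use the representation of Mandelbrot and Van Ness \cite{MVN}. For step functions and Schwartz functions $\varphi$,
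\begin{equation}\label{mvn}
B(\varphi):=\int\varphi\,dB=\frac{c_H}{\Gamma(\beta)}\int\Bigl(\int\varphi(y)(y-v)_+^{\beta-1}dy\Bigr)dW_v,\qquad c_H^2=\Gamma(2H+1)\sin\pi H .
\end{equation}
With $\hat\varphi(\lambda)=\int e^{-i\lambda t}\varphi(t)dt$, the integrand of $dW$ has Fourier transform $c_H(-i\lambda)^{-\beta}\hat\varphi(\lambda)$. Also
\begin{equation}\label{covB}
E[B(\varphi)B(\tilde\varphi)]=H(2H-1)\iint\varphi(x)\tilde\varphi(y)|x-y|^{2H-2}dxdy .
\end{equation}

Let $\mathbb S$ be the algebra of measurable processes $(Y_t)_{t\in\R}$ for which all the norms $\sup_t\|Y_t\|_q$ are finite, with the topology of these norms. Call $Y\in\mathbb S$ \emph{regular} if $\|Y_t-Y_s\|_q\lesssim|t-s|^{1/2}$. The existence part of the next proposition is the pull-back construction used by Garrido-Atienza {\it et al.} \cite{GKN}.

\begin{prop}\label{sol}
Let $z$ range over a compact convex subset of a Euclidean space. Let $g(x,z)$ belong to $C^p_\pol$, $p\ge1$, with $\partial_xg\le-c_0$. Let $w^z_t\in[\frac12,\frac32]$ be nonrandom, measurable in $t$, and affine in $z$ with bounded coefficients. Let $\omega^z$ be jointly Gaussian continuous processes whose increments are smooth in $z$ in $L^2$, with
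\begin{equation}\label{noise}
\|\partial_z^j(\omega^z_t-\omega^z_s)\|_2\le C_j|t-s|^{1/2},\qquad|t-s|\le1,
\end{equation}
for every multi-index $j$. Then $dY_t=w_t^zg(Y_t,z)dt+d\omega^z_t$ has a unique solution $Y^z$ on $\R$ of polynomial growth, and $Y_t^z$ is a function of the increments of $\omega^z$ before $t$. The map $z\mapsto Y^z\in\mathbb S$ is $C^p$. Its derivatives of orders $0,\dots,p$ are regular, with bounds depending only on the constants in the hypotheses.
\end{prop}
\begin{proof}
By \eqref{noise}, Kolmogorov's criterion and the Borel--Cantelli lemma, $\omega^z$ has polynomial growth a.s. The process $O^z_t=\int_0^\infty e^{-s}(\omega^z_t-\omega^z_{t-s})ds$ solves $dO=-Odt+d\omega^z$ and is a smooth function of $z$ in $\mathbb S$. The equation for $V=Y-O$ is $V'=wg(V+O,z)+O$. Its solution started from $0$ at time $-k$ satisfies
\[
|V_t|\le\int_{-\infty}^te^{-c_0(t-s)/2}|w_sg(O_s,z)+O_s|ds ,
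\]
and any two solutions approach each other at exponential rate $c_0/2$. Letting $k\to\infty$ gives existence, uniqueness and $Y^z\in\mathbb S$.

For $A,F\in\mathbb S$ with $A\le-c_0/2$, put $\mathcal L(A,F)_t=\int_{-\infty}^t\exp(\int_s^tA_rdr)F_sds$. Then
\[
\sup_t\|\mathcal L(A,F)_t\|_q\le\frac2{c_0}\sup_t\|F_t\|_q,\qquad
\mathcal L(A,F)-\mathcal L(\tilde A,F)=\mathcal L\bigl(A,(A-\tilde A)\mathcal L(\tilde A,F)\bigr).
\]
Hence $\mathcal L(A^z,F^z)$ is $C^j$ in $z$ when $A^z$ and $F^z$ are. A continuous function of polynomial growth acts continuously on $\mathbb S$, by uniform continuity on compact sets and H\"older's inequality. So the chain rule holds in $\mathbb S$.

Subtracting the equations for $\tilde z$ and $z$ gives
\[
V^{\tilde z}-V^z=\mathcal L\bigl(\tilde A,\ (\tilde A+1)(O^{\tilde z}-O^z)+w^{\tilde z}g(Y^z,\tilde z)-w^zg(Y^z,z)\bigr),
\]
where $\tilde A=w^{\tilde z}\int_0^1\partial_xg(Y^z+s(Y^{\tilde z}-Y^z),\tilde z)ds$. Thus $V^z$ is Lipschitz in $z$, and passing to the limit in difference quotients yields
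\[
\partial_zV=\mathcal L\bigl(A,(A+1)\partial_zO+(\partial_z(wg))(Y,z)\bigr),\qquad A=w\,\partial_xg(Y,z).
\]
If $Y$ is $C^j$ with $j<p$, the right side is $C^j$. By induction $Y$ is $C^p$, with the stated bounds. Regularity follows by differentiating $Y_t-Y_s=\int_s^tw_rg(Y_r,z)dr+\omega_t-\omega_s$.
\end{proof}

In particular, $\bar X$ is adapted and stationary. It is ergodic, being a function of the shifted increments of $W$. We have $|X_t-\bar X_t|\le e^{-c_0t}|x_0-\bar X_0|$. Both $X$ and $\bar X$ have bounded moments, and their increments are $O(|t-s|^H)$ in $L^q$.

For $f,g\in C^1_\pol$, write $E[f(\bar X_0)g(\bar X_t)]=\int e^{i\lambda t}\varrho_{fg}(d\lambda)$. We use the identity
\[
\int_0^\infty(2-2\cos\lambda t)\,t^{-1-a}dt=\frac{\pi|\lambda|^a}{\Gamma(1+a)\sin(\pi a/2)},\qquad 0<a<2.
\]
Since $2H>1$ and $|\varrho_{fg}|\le\varrho_{ff}+\varrho_{gg}$, the cases $a=1$ and $a=2\beta$ give
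\begin{gather}
\int(1+|\lambda|)\,|\varrho_{fg}|(d\lambda)\lesssim1,\label{spec}\\
\mathcal E(f,g):=\int|\lambda|^{2\beta}\varrho_{fg}(d\lambda)=\frac{\Gamma(2H)|\cos\pi H|}{\pi}\int_0^\infty E\bigl[(f(\bar X_t)-f(\bar X_0))(g(\bar X_t)-g(\bar X_0))\bigr]\frac{dt}{t^{2H}}.\label{form}
\end{gather}
The form $\mathcal E$ is symmetric and nonnegative. By ergodicity, $\mathcal E(f,f)=0$ only if $f(\bar X_0)$ is a.s.\ constant.

The Marchaud derivative $\mathcal DZ_t=\frac\beta{\Gamma(1-\beta)}\int_0^\infty(Z_t-Z_{t-y})y^{-1-\beta}dy$ has transfer function $(i\lambda)^\beta$. With $U=\mathcal D\{\dot b_{\theta_0}(\bar X)\}$ we therefore have
\begin{equation}\label{info}
E[U_0U_0^\top]=\mathcal E(\dot b_{\theta_0},\dot b_{\theta_0}^\top)=\sigma^2c_H^2I=:\mathcal I .
\end{equation}
So $I$ is finite, and it is positive definite by Assumption \ref{A2}. The ergodic theorem and the martingale central limit theorem give
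\begin{equation}\label{clt}
\Delta_n:=\frac1{\sigma c_H\sqrt T}\int_0^TU_tdW_t\xrightarrow{d}N(0,I).
\end{equation}

Call a sequence of functions $\varphi$ \emph{admissible} if $|\varphi^{(j)}(t)|\le\Lambda(1+|t|)^{-M}$ for all $j\ge0$ and all $M$. Let $\nu(du)=h\sum_{k\in\mathbb Z}\delta_{t_k}(du)-du$. Comparing sum and integral on each cell of the grid shows that, for admissible $\varphi$ and regular $Y$,
\begin{equation}\label{quad}
\sup_t\Bigl\|\int\varphi(u-t)Y_u\,\nu(du)\Bigr\|_q\le\Lambda h^{1/2}.
\end{equation}

A \emph{local functional} $\Xi$ is a polynomial of bounded degree, with coefficients bounded by $\Lambda$, in a bounded number of variables of the forms
\[
f(\bar X_0),\qquad h\sum_{k\in\mathbb Z}\varphi(t_k)f(\bar X_{t_k}),\qquad B(\varphi)=-\int\varphi'(t)B_tdt.
\]
Here $\varphi$ is admissible and $f\in C^1_\pol$, with bounds independent of $n$. Since $\bar X$ is constructed pathwise, $\Xi=\Xi(B)$ is defined for every continuous noise path of polynomial growth. We put $\Xi_t=\Xi(B_{t+\cdot}-B_t)$. By stationarity,
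\begin{equation}\label{var}
T\,E(\Av\Xi)^2\lesssim h\sum_{|k|\le n}|E[\Xi_0\Xi_{t_k}]| .
\end{equation}
The next lemma shows that the memory of $\Xi$ is governed by the response of its mean to a constant drift.

\begin{lemm}\label{cov}
For a local functional $\Xi$, the function $\mu(c)=E\,\Xi(B+c\,\id)$ is smooth on $[-1,1]$. If $\mu^{(j)}(0)=0$ for $0\le j\le r$, then
\[
|E[\Xi_0\Xi_t]|\le\Lambda(1+|t|)^{-a}\quad\text{for every }0<a<a_r:=\min\{3-2H,(r+1)(2-2H)\}.
\]
\end{lemm}
\begin{proof}
Let $\ell\ge1$, and let $\mathcal H_\ell$ be the closed linear span of $\{B_s:|s|\le\ell\}$. For a step function $u$ and a $C^1$ function $g$ on $[-\ell,\ell]$,
\begin{equation}\label{dual}
\Bigl|\int ug\Bigr|\lesssim\ell^{1-H}\bigl(\|g\|_\infty+\ell\|g'\|_\infty\bigr)\|B(u)\|_2 .
\end{equation}
To see this, scale to $\ell=1$ and extend $g$ to a Lipschitz function supported in $[-2,2]$. Parseval's identity bounds $|\int ug|^2$ by a multiple of $\int|\hat u|^2|\lambda|^{-2\beta}\cdot\int|\hat g|^2|\lambda|^{2\beta}$, which gives \eqref{dual}. Taking $g=1$, we obtain $Z\in\mathcal H_\ell$ with $E[ZB_s]=s$ for $|s|\le\ell$ and $\|Z\|_2\lesssim\ell^{1-H}$.

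Let $I_j$ denote multiple Wiener integrals over $\mathcal H_\ell$ (see \cite{NP}). If $F$ depends only on the path on $[-\ell,\ell]$ and $F(B+c\,\id)\in L^2$, the Cameron--Martin formula gives
\begin{equation}\label{CM}
\partial_c^jEF(B+c\,\id)=E[F(B+c\,\id)I_j(Z^{\otimes j})].
\end{equation}

\emph{Localization.} Let $\Xi^\ell(\omega)$ be $\Xi$ evaluated at the path that equals $\omega$ on $[-\ell,\ell]$ and is constant on each side of this interval. Take $\omega=B+c\,\id$ with $|c|\le1$. By Proposition \ref{sol}, the solutions driven by the two paths have uniformly bounded moments. By contraction they differ by $O(e^{-c_0\ell/2})$ in $L^q$ at times $|s|\le\ell/2$. Times $|s|>\ell/2$ carry total weight at most $\Lambda\ell^{-M}$. Hence
\begin{equation}\label{loc}
\|\Xi(B+c\,\id)\|_2\le\Lambda,\qquad\|(\Xi^\ell-\Xi)(B+c\,\id)\|_2\le\Lambda\ell^{-M}.
\end{equation}
Put $\mu_\ell(c)=E\,\Xi^\ell(B+c\,\id)$. Applying \eqref{CM} to $\Xi^{\ell+1}-\Xi^\ell$ gives $|\mu_{\ell+1}^{(j)}-\mu_\ell^{(j)}|\le\Lambda\ell^{j-M}$ on $[-1,1]$. Summing over $\ell$, we see that $\mu$ is smooth and that $|\mu_\ell^{(j)}(0)|\le\Lambda\ell^{-M}$ for $j\le r$.

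\emph{Chaos expansion.} Let $t\ge4\ell$. Define an operator $\mathcal C$ on $\mathcal H_\ell$ by
\[
\langle B(u),\mathcal CB(\tilde u)\rangle=E[B(u)B(\tilde u(\cdot-t))],
\]
so that $\|\mathcal C\|\le1$. Let $\mathcal C_0=H(2H-1)t^{2H-2}\langle Z,\cdot\rangle Z$. Use \eqref{covB}, and apply \eqref{dual} in each variable to $(t+y-x)^{2H-2}-t^{2H-2}$. This gives
\[
\|\mathcal C-\mathcal C_0\|\lesssim(\ell/t)^{3-2H},\qquad\|\mathcal C_0\|+\|\mathcal C\|\lesssim(\ell/t)^{2-2H}.
\]
Write $\Xi^\ell=\sum_{j\ge0}I_j(f_j)$. Then $E[\Xi^\ell_0\Xi^\ell_t]=\sum_jj!\langle f_j,\mathcal C^{\otimes j}f_j\rangle$, and $j!\langle f_j,Z^{\otimes j}\rangle=\mu_\ell^{(j)}(0)$ by \eqref{CM}. For $j\le r$ replace $\mathcal C$ by $\mathcal C_0$, and for $j>r$ use $\|\mathcal C\|^j\le\|\mathcal C\|^{r+1}$. We obtain
\[
|E[\Xi^\ell_0\Xi^\ell_t]|\lesssim\sum_{j\le r}\mu_\ell^{(j)}(0)^2+(\ell/t)^{a_r}\|\Xi^\ell\|_2^2 .
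\]
By \eqref{loc}, $|E[\Xi_0\Xi_t]|\le\Lambda\{\ell^{-M}+(\ell/t)^{a_r}\}$. For large $t$, take $\ell=\lceil t^\gamma\rceil$ with $(1-\gamma)a_r\ge a$, and then $M\ge a/\gamma$. For bounded $t$, use \eqref{loc}.
\end{proof}

The second lemma says that correlation functions are smooth away from coinciding times, although the paths are not differentiable.

\begin{lemm}\label{smooth}
Let $b_{\theta_0},g,f_1,f_2,f_3\in C^p_\pol$ and $s_1,s_2,s_3\in\R$. Put $F(y)=E[g(\bar X_y)\prod_if_i(\bar X_{s_i})]$. Then $F$ is $C^p$ outside $\{s_1,s_2,s_3\}$. If $0<\delta\le1$ and $\min_i|y-s_i|\ge\delta$, then $|F^{(j)}(y)|\lesssim\delta^{-j}$ for $j\le p$, uniformly in $y,s_1,s_2,s_3$.
\end{lemm}
\begin{proof}
For $|z|\le1/2$, consider the time change $\phi_z(t)=t+z(\delta-|t-y|)_+$. It fixes each $s_i$ and sends $y$ to $y+z\delta$. The process $\bar X\circ\phi_z$ solves $dY=\phi_z'b_{\theta_0}(Y)dt+\sigma d(B\circ\phi_z)$. Changing both variables in \eqref{mvn} shows that the increments of $\sigma B\circ\phi_z$ have the same joint law as
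\[
\omega^z_t-\omega^z_s=\frac{\sigma c_H}{\Gamma(\beta)}\int\Bigl(\int_s^t(u-v)_+^{\beta-1}\Bigl(\frac{\phi_z(u)-\phi_z(v)}{u-v}\Bigr)^{\beta-1}\phi_z'(u)\,\phi_z'(v)^{1/2}du\Bigr)dW_v .
\]
Each of the last three factors is a power of $1+z\xi$, where $|\xi|\le1$ and $\xi$ does not depend on $z$. Every $z$-derivative of their product is therefore bounded, uniformly in $u,v,y,\delta$. Since $(u-v)_+^{\beta-1}\ge0$, comparison with \eqref{mvn} gives $\|\partial_z^j(\omega^z_t-\omega^z_s)\|_2\lesssim|t-s|^H$.

Proposition \ref{sol} applies with $w^z=\phi_z'$. Hence $F(y+z\delta)=E[g(Y^z_y)\prod_if_i(Y^z_{s_i})]$ is $C^p$ in $z$, with uniformly bounded derivatives.
\end{proof}

\section{Proofs}

We will use without comment that, for all $C,\gamma>0$,
\[
\eta^{-C}\le\Lambda,\qquad\Lambda m^{-\gamma}=o(\eta^C),\qquad L^C\eta^\gamma\to0.
\]
Put $a_H(t)=\int_{1/L}^L\psi_H(t/r)r^{-2-\beta}dr$. This function vanishes for $t\le0$.

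\begin{lemm}\label{kernel}
The following hold for $H\in[H_-,H_+]$.
\begin{itemize}
\item[(i)] The functions $a_H$ and $K_H$ and their $H$-derivatives are admissible, uniformly in $H$. For them $\Lambda$ may be taken to be a constant times a power of $L$.
\item[(ii)] $K_H$ vanishes to infinite order at $0$, $\int K_H=0$, and $B^H(K_H)=c_H\int_0^\infty a_HdW$.
\item[(iii)] $|\hat a_H(\lambda)-(i\lambda)^\beta|^2+|\hat K_H(\lambda)-|\lambda|^{2\beta}|\le o(1)(1+|\lambda|)$, uniformly in $\lambda$.
\end{itemize}
\end{lemm}
\begin{proof}
The function $\psi_H$ belongs to the Schwartz class and depends smoothly on $H$. Substituting $s=e^u$ and computing Gaussian integrals gives, for real $z$,
\begin{equation}\label{mellin}
\int_0^\infty s^{z-1}\psi_H(s)ds=\frac{e^{z^2/4}\sin(\pi z)\sin(\pi(z+\beta))}{\Gamma(-\beta)e^{(1+\beta)^2/4}\sin(\pi\beta)\sin(2\pi\beta)} .
\end{equation}
The zeros at $z=1,2,\dots$ show that $\hat\psi_H$ vanishes to infinite order at $0$. Hence $\hat k_H=(-i\lambda)^\beta\hat\psi_H$ is a Schwartz function depending smoothly on $H$. This proves (i).

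By integration by parts, $k_H^{(j)}(0)$ is a multiple of \eqref{mellin} at $z=-\beta-j$, so it is zero. The rest of (ii) follows from $\hat K_H=(-i\lambda)^\beta\hat a_H$ and \eqref{mvn}.

Finally, \eqref{mellin} at $z=1$ and $z=1+\beta$ gives
\[
\int_0^\infty\frac{\hat\psi_H(r\lambda)}{r^{1+\beta}}dr=\int\psi_H(s)\int_0^\infty\frac{e^{-i\lambda rs}-1}{r^{1+\beta}}drds=\Gamma(-\beta)(i\lambda)^\beta\int s^\beta\psi_H(s)ds=(i\lambda)^\beta .
\]
The first integral restricted to $[1/L,L]$ is $\hat a_H(\lambda)$. Since $|\hat\psi_H(\lambda)|\lesssim\min\{1,|\lambda|^{1/2}\}$, the omitted part is $O(L^{\beta-1/2}|\lambda|^{1/2}+L^{-\beta})$. This proves (iii).
\end{proof}

In the stationary model that defines $E_{\vt,c}$, integration by parts gives $R^\theta_t(\varphi)=R_t^\circ(\varphi)+e_t(\varphi)$, where
\begin{equation}\label{split}
\begin{aligned}
R^\circ_t(\varphi)&=-\int\{\varphi'(u-t)X_u+\varphi(u-t)b_\theta(X_u)\}du=\sigma B^H(\varphi(\cdot-t))+\sigma c\int\varphi,\\
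e_t(\varphi)&=-\int\{\varphi'(u-t)X_u+\varphi(u-t)b_\theta(X_u)\}\nu(du).
\end{aligned}
\end{equation}
Let $\Phi^\circ$ be $\Phi$ with $R^\circ$ in place of $R^\theta$. Then
\begin{equation}\label{unbiased}
E_{\vt,c}\,\Phi_0^\circ(\vt)=0\quad\text{for all }\vt\text{ and }c.
\end{equation}
For the first $d$ components, this holds because $R_0^\circ(K_H)$ is centred and independent of $\mathcal F_0$, by Lemma \ref{kernel}(ii). For the last two, use $\int\varphi_i^\pm=0$ and integrate by parts in each variable in \eqref{covB}.

\begin{lemm}\label{coef}
Under Assumptions \ref{A1} and \ref{A3}(a), the system \eqref{corr} has a unique solution for large $n$. The coefficients of $P_\vt$ and their gradients in $\vt$ are bounded by $\Lambda h^{1/2}$ on $\mathcal V$.
\end{lemm}
\begin{proof}
Construct all the $B^H$ from the same $W$ by \eqref{mvn}. Differentiation in $H$ produces powers of $\log(y-v)$, which are dominated by a multiple of $(y-v)^\gamma+(y-v)^{-\gamma}$. So $\omega^z=\sigma(B^H+c\,\id)$ satisfies \eqref{noise} for $z=(\vt,c)\in\mathcal V\times[-1,1]$.

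By Proposition \ref{sol}, the solution $Y^z$, the process $b_\theta(Y^z)$ and all their $z$-derivatives are regular. By \eqref{quad}, $e_0(\varphi)$ and its $z$-derivatives are bounded by $\Lambda h^{1/2}$ in $L^q$, for $\varphi=K_H,\varphi_i^\pm,\chi$. Together with \eqref{unbiased}, this gives
\[
E_{\vt,c}\Phi_0(\vt)=O(\Lambda h^{1/2}),\qquad E_{\vt,c}[R_0^\theta(\chi)^l]=\sigma^lE[(c+B^H(\chi))^l]+O(\Lambda h^{1/2}),
\]
with the same bounds for each $z$-derivative of the remainders. Thus the matrix of \eqref{corr} converges in $C^1(\mathcal V)$ to a triangular matrix with diagonal entries $l!\sigma^l$, and the right side is $O(\Lambda h^{1/2})$ in $C^1(\mathcal V)$.
\end{proof}

The times used by $\Av$ are at distance at least $\sqrt T$ from $0$ and $T$. The test functions are admissible, and $X-\bar X$ decays exponentially. So replacing $X$ by $\bar X$ and extending the sums in \eqref{res} to $\mathbb Z$ changes $\Psi_n$ and $Q_n$ by $O_P(T^{-2})$, uniformly on $\mathcal V$. This is smaller than every remainder in Lemma \ref{expand}, and we make the replacement in the next three lemmas. We write $K=K_{H_0}$ and $a=a_{H_0}$. The quantities $R^\circ$ and $e$ are now taken at $\vt=\vt_0$, $c=0$.

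The following lemma controls the discretization error.

\begin{lemm}\label{disc}
Under Assumptions \ref{A1} and \ref{A3}, $\|\Psi_n(\vt_0)-\Av\Phi^\circ(\vt_0)\|_2\lesssim m^{-\gamma}T^{-1/2}$.
\end{lemm}
\begin{proof}
\emph{Case (a).} Let $\Xi$ be a component of $\Phi_0(\vt_0)-\Phi_0^\circ(\vt_0)-P_{\vt_0}(R_0^{\theta_0}(\chi))$. It is a local functional, and $\|\Xi\|_2\le\Lambda h^{1/2}$ by \eqref{quad} and Lemma \ref{coef}. By \eqref{corr} and \eqref{unbiased}, Lemma \ref{cov} applies with $r=D$, for which $a_D>1$. So there is $a'>1$ such that
\[
|E[\Xi_0\Xi_t]|\le\Lambda\min\{h,(1+|t|)^{-a'}\}\le\Lambda h^\gamma(1+|t|)^{-a'(1-\gamma)} .
\]
Choose $\gamma$ with $a'(1-\gamma)>1$ and apply \eqref{var}.

\emph{Case (b).} The components of $\Phi_0-\Phi_0^\circ$ are those of $\dot b_{\theta_0}(\bar X_0)e_0(K)$, together with $e_0(\varphi_i^-)R_0^{\theta_0}(\varphi_i^+)+R_0^\circ(\varphi_i^-)e_0(\varphi_i^+)$ for $i=1,2$. By \eqref{res} and \eqref{split}, each is a sum of boundedly many terms
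\[
\Xi=\iint f(\bar X_x)\varphi(y)g(\bar X_y)\,\rho(dx)\nu(dy).
\]
Here $f,g\in C^p_\pol$, and $\rho$ is a signed measure of total variation at most $\Lambda$. The function $\varphi$ is admissible and vanishes to infinite order on the support of $\rho$. This last property follows from Lemma \ref{kernel}(ii) and the disjointness of the supports of $\varphi_i^+$ and $\varphi_i^-$. We have
\[
E[\Xi_0\Xi_{t_k}]=\iiint\Bigl(\int\varphi(y)F(y)\nu(dy)\Bigr)\varphi(y')\,\rho(dx)\rho(dx')\nu(dy'),
\]
where $F$ is as in Lemma \ref{smooth}, with $(s_1,s_2,s_3)=(x,t_k+x',t_k+y')$.

Let $h\le\delta\le1$. Choose a smooth $\zeta:\R\to[0,1]$ with $|\zeta^{(j)}|\lesssim\delta^{-j}$ that equals $0$ where $\min_i|y-s_i|\le2\delta$ and $1$ where $\min_i|y-s_i|\ge3\delta$. The Euler--Maclaurin formula on $\R$ and Lemma \ref{smooth} give
\[
\Bigl|\int\zeta\varphi F\,d\nu\Bigr|\lesssim h^p\int|(\zeta\varphi F)^{(p)}|dy\le\Lambda(h/\delta)^p .
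\]
Moreover $F$ is bounded, and $|\varphi(y)|\le\Lambda\delta^M$ for $|y-x|\le3\delta$ by Taylor's formula. Therefore
\[
\Bigl|\int(1-\zeta)\varphi F\,d\nu\Bigr|\lesssim\Lambda\delta^M+\int|\varphi(y)|\bigl(1_{\{|y-t_k-x'|\le3\delta\}}+1_{\{|y-t_k-y'|\le3\delta\}}\bigr)|\nu|(dy).
\]
Since $h\sum_k1_{\{|s-t_k|\le3\delta\}}\le7\delta$ for every $s$, \eqref{var} yields
\[
T\,E(\Av\Xi)^2\le\Lambda\{T(h/\delta)^p+T\delta^M+\delta\}.
\]
By assumption $Th^p=\kappa^{p+1}n^{1-\alpha(p+1)}$ is a negative power of $n$. Take $\delta=n^{-\gamma}$ with $\gamma$ small, and then $M$ large.
\end{proof}

\begin{lemm}\label{mart}
Let each of $f_\theta,g_\theta$ be $b_\theta$ or a component of $\dot b_\theta$, and put $\mathcal M_n(f)=\Av\{f(\bar X)R^{\theta_0}(K)\}$. Under Assumption \ref{A1}, uniformly in $\theta,\theta'\in\bar\Theta$,
\begin{gather}
\Av f_\theta(\bar X)=Ef_\theta(\bar X_0)+o_P(1),\qquad \Av\{f_\theta(\bar X)[K,g_{\theta'}]\}=\mathcal E(f_\theta,g_{\theta'})+o_P(1),\label{lln}\\
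\mathcal M_n(f_{\theta_0})=o_P(1),\qquad\mathcal M_n(f_\theta-f_{\theta_0})=o_P(1)\,(T^{-1/2}+|\theta-\theta_0|).\label{equi}
\end{gather}
Furthermore,
\begin{equation}\label{score}
\sqrt T\,\Av\{\dot b_{\theta_0}(\bar X)R^\circ(K)\}=\sigma_0^2c_{H_0}^2\Delta_n+o_P(1).
\end{equation}
\end{lemm}
\begin{proof}
Both averages in \eqref{lln} are averages of local functionals. Apply Lemma \ref{cov} with $r=0$ to the centred functionals, and use \eqref{var}. Each average is then within $\Lambda T^{-\gamma}$ of its mean in $L^2$, uniformly in $(\theta,\theta')$. Each is also Lipschitz in $(\theta,\theta')$, with a constant of mean at most $\Lambda$. A net of mesh $T^{-\gamma/(4d)}$ has $O(T^{\gamma/2})$ points, so the supremum of the deviation tends to zero in $L^1$. By \eqref{quad}, the mean of the second average is $\int\hat K(-\lambda)\varrho_{f_\theta g_{\theta'}}(d\lambda)+O(\Lambda h^{1/2})$. Now \eqref{spec} and Lemma \ref{kernel}(iii) give \eqref{lln}.

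By Lemma \ref{kernel}(ii),
\[
\mathcal M_n^\circ(f):=\Av\{f(\bar X)R^\circ(K)\}=\frac{\sigma_0c_{H_0}}{h|J|}\int_0^\infty U^f_tdW_t,\qquad U^f_t=h\sum_{j\in J}a(t-t_j)f(\bar X_{t_j}).
\]
This is an It\^o integral, because $a$ vanishes on $(-\infty,0]$. We have $h|J|\sim T$ and
\begin{equation}\label{Ubound}
\|U^f_t\|_q\le\Lambda\|f(\bar X_0)\|_q\,(1+(t-T)_+)^{-2}.
\end{equation}
The Burkholder inequality gives $\|\mathcal M_n^\circ(f)\|_q\le\Lambda T^{-1/2}\|f(\bar X_0)\|_q$. Apply this to $f_\theta-f_{\theta'}$, and use Kolmogorov's criterion with $q>2d$. Uniformly in $\theta$, we get
\[
|\mathcal M_n^\circ(f_\theta-f_{\theta_0})|\le O_P(\Lambda T^{-1/2})|\theta-\theta_0|^{1/2}\le O_P(\Lambda T^{-1/4})(T^{-1/2}+|\theta-\theta_0|).
\]
The difference $(\mathcal M_n-\mathcal M_n^\circ)(f_\theta)=\Av\{f_\theta(\bar X)e(K)\}$ and its Lipschitz constant in $\theta$ are $O_P(\Lambda h^{1/2})$, by \eqref{quad}. This proves \eqref{equi}.

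Finally, let $f$ be a component of $\dot b_{\theta_0}$. For $2\sqrt T\le t\le T-\sqrt T$, \eqref{quad} shows that $U_t^f$ is within $\Lambda(h^{1/2}+T^{-1})$ of $\int a(t-s)f(\bar X_s)ds$ in $L^2$. The squared $L^2$ distance from this integral to $\mathcal D\{f(\bar X)\}_t$ is $\int|\hat a(\lambda)-(i\lambda)^{H_0-1/2}|^2\varrho_{ff}(d\lambda)$, which tends to zero. For the remaining $t$ we use \eqref{Ubound}. Hence
\[
E\int_0^\infty\bigl|U^f_t-1_{\{t\le T\}}\mathcal D\{f(\bar X)\}_t\bigr|^2dt\le o(T)+\Lambda\sqrt T=o(T),
\]
and \eqref{score} follows from the It\^o isometry.
\end{proof}

Write $\Psi_n(\vt)=(G_n(\vt),S_1(\vt)-v_1(\sigma,H),S_2(\vt)-v_2(\sigma,H))$, and set
\[
r_n(\vt)=T^{-1/2}+|\vt-\vt_0|,\qquad
Q(\theta)=\mathcal E(b_\theta-b_{\theta_0},b_\theta-b_{\theta_0})-\mathcal E(b_{\theta_0},b_{\theta_0})+(Eb_\theta(\bar X_0))^2 .
\]

\begin{lemm}\label{expand}
Under Assumptions \ref{A1}--\ref{A3}, there are a constant $C_0>0$ and a nonrandom function $\epsilon(\theta)$, tending to $0$ as $\theta\to\theta_0$, such that uniformly on $\mathcal V$
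\begin{align}
S_i(\vt)&=v_i(\sigma_0,H_0)\{1+O_P(\eta^{1-H_0})r_n(\vt)\},\qquad i=1,2,\label{eS}\\
\mathcal I^{-1}G_n(\vt)&=\frac{I^{-1}\Delta_n}{\sqrt T}-(\theta-\theta_0)+\{o_P(1)+O(\epsilon(\theta))\}r_n(\vt)+O_P(L^{C_0})|H-H_0|,\label{eG}\\
Q_n(\vt)&=Q(\theta)+o_P(1)+O_P(L^{C_0})|H-H_0| .\label{eQ}
\end{align}
\end{lemm}
\begin{proof}
By Lemma \ref{coef}, the correction $\Av P_\vt(R^\theta(\chi))$ is Lipschitz in $\vt$ with constant $O_P(\Lambda h^{1/2})$. We may therefore freeze it at $\vt_0$ in \eqref{eS} and \eqref{eG}. By Lemma \ref{kernel}(i), replacing $K_H$ by $K$ in $G_n$ and $Q_n$ costs $O_P(L^{C_0})|H-H_0|$.

We first prove \eqref{eS}. By \eqref{covB}, scaling and integration by parts, all covariances between $R_0^\circ(\varphi_i^\pm)$ and $R_t^\circ(\varphi_i^\pm)$ are $O(\eta^{2H_0}(1+|t|/\eta)^{2H_0-4})$. Wick's formula and \eqref{var} then show that the last two components of $\Av\Phi^\circ(\vt_0)$ are $O_P(\eta^{2H_0+1/2}T^{-1/2})$. Since $v_i(\sigma_0,H_0)$ is a positive multiple of $\eta^{2H_0}$, Lemma \ref{disc} gives \eqref{eS} at $\vt_0$.

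For general $\vt$, note that $\|R_t^{\theta_0}(\varphi_i^\pm)\|_2\lesssim\eta^{H_0}$. Also $|R^\theta_t(\varphi_i^\pm)-R_t^{\theta_0}(\varphi_i^\pm)|\le\xi_t|\theta-\theta_0|$, where $\xi_t$ does not depend on $\theta$ and $\|\xi_t\|_2\lesssim\eta$. So the averaged product changes by $O_P(\eta^{1+H_0})|\theta-\theta_0|$, which gives \eqref{eS}.

Next, Lemma \ref{disc} and \eqref{score} give $\sqrt T\,\mathcal I^{-1}G_n(\vt_0)=I^{-1}\Delta_n+o_P(1)$. After the two reductions above, $G_n(\vt)-G_n(\vt_0)$ equals
\[
\mathcal M_n(\dot b_\theta-\dot b_{\theta_0})-\int_0^1\Av\bigl\{\dot b_\theta(\bar X)[K,\dot b_{\theta_0+s(\theta-\theta_0)}]^\top\bigr\}ds\,(\theta-\theta_0).
\]
The matrix $\mathcal E(\dot b_\theta,\dot b_{\theta'}^\top)$ is continuous in $(\theta,\theta')$, by dominated convergence in \eqref{form}. Hence \eqref{lln}, \eqref{equi} and \eqref{info} give \eqref{eG}.

Finally, $[K',\id]=-R^{\theta_0}(K)-[K,b_{\theta_0}]$. So for $H=H_0$,
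\[
Q_n(\vt)=\Av\{b_\theta(\bar X)[K,b_\theta-2b_{\theta_0}]\}-2\mathcal M_n(b_\theta)+(\Av b_\theta(\bar X))^2,
\]
and \eqref{eQ} follows from Lemma \ref{mart}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By \eqref{eS}, with probability tending to one we can define continuous functions on $\mathcal V$ by
\[
H_n(\vt)=\tfrac12\log_2\frac{S_2(\vt)}{S_1(\vt)},\qquad\sigma_n(\vt)=\Bigl(\frac{S_1(\vt)}{v_1(1,H_n(\vt))}\Bigr)^{1/2}.
\]
Since $|\log\eta|=\sqrt L$, they satisfy
\begin{equation}\label{nuis}
|H_n(\vt)-H_0|+|\sigma_n(\vt)-\sigma_0|=O_P(\sqrt L\,\eta^{1-H_0})\,r_n(\vt).
\end{equation}
The roots of $\Psi_n$ are exactly the fixed points of
\[
\mathcal T_n(\vt)=(\theta+\mathcal I^{-1}G_n(\vt),\sigma_n(\vt),H_n(\vt)).
\]
Introduce the norm $|(\theta,\sigma,H)|_n=|\theta|+|\sigma|+L^{C_0+1}|H|$. By \eqref{eG} and \eqref{nuis}, uniformly on $\mathcal V$,
\begin{equation}\label{fix}
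\bigl|\mathcal T_n(\vt)-\vt_0-(T^{-1/2}I^{-1}\Delta_n,0,0)\bigr|_n\le\{o_P(1)+O(\epsilon(\theta))\}\bigl(T^{-1/2}+|\vt-\vt_0|_n\bigr).
\end{equation}
So, with probability tending to one, $\mathcal T_n$ maps the ball $\{|\vt-\vt_0|_n\le T^{-1/4}\}$ into itself. By Brouwer's theorem, $\Psi_n$ then has a root in this ball.

Every root satisfies $H=H_n(\vt)$. By \eqref{nuis} and \eqref{eQ}, $Q_n(\vt)=Q(\theta)+o_P(1)$ uniformly over the roots. The function $Q$ is continuous, so comparing $\hat\vt_n$ with the root in the ball gives $Q(\hat\theta_n)\le Q(\theta_0)+o_P(1)$. If $Q(\theta)\le Q(\theta_0)$, then $(b_\theta-b_{\theta_0})(\bar X_0)$ is a.s.\ constant with mean zero, and so $\theta=\theta_0$ by Assumption \ref{A2}. Since $\bar\Theta$ is compact, $\hat\theta_n\to\theta_0$ in probability.

Now apply \eqref{fix} at $\hat\vt_n=\mathcal T_n(\hat\vt_n)$. It gives first $|\hat\vt_n-\vt_0|_n=O_P(T^{-1/2})$, and then
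\begin{equation}\label{lin}
\sqrt T(\hat\vt_n-\vt_0)=(I^{-1}\Delta_n,0,0)+o_P(1).
\end{equation}
The theorem follows from \eqref{clt}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{LAN}]
Write $\sigma,H$ for $\sigma_0,H_0$, and put $\theta_n=\theta_0+u_n/\sqrt T$. Let
\[
g_t=\sigma^{-1}(b_{\theta_n}-b_{\theta_0})(X_t)1_{\{t>0\}},\qquad \xi=c_H^{-1}\mathcal Dg .
\]
On $(0,T]$, $g$ is a.s.\ H\"older continuous of an order larger than $\beta$. Fractional integration therefore inverts $\mathcal D$ (see \cite[\S13]{SKM}):
\begin{equation}\label{inv}
\frac{c_H}{\Gamma(\beta)}\int_0^t(t-s)^{\beta-1}\xi_sds=g_t,\qquad0<t\le T.
\end{equation}

\emph{The Girsanov exponent.} Put $Y_t=\sigma\sqrt Tg_t-u^\top\dot b_{\theta_0}(\bar X_t)$, so that $\mathcal DY=\sigma c_H\sqrt T\xi-u^\top U$. For $t,y>0$, Assumption \ref{A1} gives
\[
\|Y_t\|_2\lesssim|u_n-u|+T^{-1/2}+e^{-c_0t},\qquad\|Y_t-Y_{t-y}\|_2\lesssim\min\{1,y^H\}+1_{\{y\ge t\}} .
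\]
Hence $\|\mathcal DY_t\|_2\lesssim1+t^{-\beta}$. By dominated convergence, $\|\mathcal DY_{sT}\|_2\to0$ for each $s\in(0,1]$. Since $2\beta<1$, dominated convergence also gives $\int_0^1\|\mathcal DY_{sT}\|_2^2ds\to0$. Therefore
\begin{equation}\label{gir}
\int_0^T\xi\,dW=u^\top\Delta_n+o_P(1),\qquad\int_0^T\xi^2dt=u^\top Iu+o_P(1).
\end{equation}

\emph{Change of measure.} Fix $A>u^\top Iu$, and set
\[
\tau=T\wedge\inf\Bigl\{t:\int_0^t\xi^2ds\ge A\Bigr\},\qquad \mathcal Z=\exp\Bigl(\int_0^\tau\xi\,dW-\frac12\int_0^\tau\xi^2dt\Bigr).
\]
Then $E\mathcal Z=1$ and $E\mathcal Z^2\le e^A$. Let $\tilde P=\mathcal ZP$. By \eqref{gir}, $P(\tau<T)\to0$, and so $\tilde P(\tau<T)\to0$ by the Cauchy--Schwarz inequality.

By Girsanov's theorem, $W_t-\int_0^{t_+\wedge\tau}\xi\,ds$ is a two-sided Brownian motion under $\tilde P$. Let $\tilde B$ be the fractional Brownian motion built from it by \eqref{mvn}. On $\{\tau=T\}$, \eqref{inv} gives $\tilde B_t=B_t-\int_0^tg\,ds$ for $0\le t\le T$. On this event $X$ thus solves the equation with parameter $\theta_n$ and noise $\tilde B$. Hence the law of the sample under $\tilde P$ is within $o(1)$ of $P^n_{\theta_n}$ in total variation. If $\mathcal G_n$ is the $\sigma$-field of the sample, it follows that
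\[
E\bigl|dP^n_{\theta_n}/dP^n_{\theta_0}-E[\mathcal Z\mid\mathcal G_n]\bigr|\to0 .
\]

\emph{Passage to the sample.} The variable $\mathcal Z'=\exp\{u^\top I\sqrt T(\hat\theta_n-\theta_0)-\frac12u^\top Iu\}$ is $\mathcal G_n$-measurable. By \eqref{lin} and \eqref{gir}, $\mathcal Z-\mathcal Z'\to0$ in probability. For each $C>0$,
\[
E\bigl|E[\mathcal Z\mid\mathcal G_n]-\mathcal Z'\wedge C\bigr|\le E|\mathcal Z\wedge C-\mathcal Z'\wedge C|+e^A/C=o(1)+e^A/C .
\]
Since $\log\mathcal Z'$ is tight, letting $C\to\infty$ proves the expansion of the log-likelihood ratio.

Together with Theorem \ref{main}, this is the LAN property with information $I$. The lower bound is then the H\'ajek--Le Cam minimax theorem \cite[Theorem II.12.1]{IH}, \cite[Chapter 8]{vdV}. By Le Cam's third lemma, $\sqrt T(\hat\theta_n-\theta_n)\xrightarrow{d}N(0,I^{-1})$ under $P^n_{\theta_n}$ for every convergent sequence $u_n$. So the risk of $\hat\theta_n$ converges uniformly over bounded sets of local parameters, which gives equality.
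\end{proof}

\end{document}
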